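# Worst-case penalties for selecting the CP rank of a tensor varying-coefficient model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-varying tensor regression describes a sequence of brain images through a spline coefficient tensor of low CP rank. The rank is commonly chosen by BIC, which charges the same amount for each component. We determine the order of the penalty that is needed when the criterion is evaluated at global least-squares fits. Let $D$ be the number of parameters in one component. For any design and sub-Gaussian errors, a penalty of order $R^2D$ at rank $R$ selects the true rank with high probability, provided the signal is well separated from lower ranks. We prove that this order is also necessary in the worst case. The lower bound assumes independent Gaussian errors, a well-conditioned design and two image modes of a common size $d\asymp D$. It covers ranks above an absolute constant and below both the spline dimension and a small multiple of $d$. It comes from explicit tensors of rank $R_0$, each with a unique CP decomposition, for which two superfluous components absorb order $R_0d$ units of noise variance. In this setting, for image and spline sizes that grow faster than $\log n$ and at most as a power of $n$ below one, BIC is uniformly consistent only up to ranks of order $\log n$. Here $n$ is the total number of scans.

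## I. Introduction

A functional imaging study records a large array at every scan of every participant. Regressing these arrays on covariates with time-varying effects produces far more coefficients than can be estimated accurately one by one. A CANDECOMP/PARAFAC (CP) decomposition replaces them by a few components, each a time course multiplied by a separable spatial pattern. The number of components must then be chosen from the data.

This work is motivated by the model of Guha Niyogi, Lindquist and Maiti [1], who combine B-splines with a CP decomposition to relate fMRI to eye-tracking data. Their error bounds treat the rank as known. Their Remark 2 suggests selecting it by BIC, and their discussion leaves its optimal choice open. We ask how far a criterion of this kind can replace the assumption of known rank.

BIC was used for CP regression by Zhou, Li and Zhu [2], and its consistency for arrays of fixed size was studied in [3]. For a coefficient *matrix*, Bunea, She and Wegkamp [4] showed that a constant multiple of the parameter count selects any rank, provided the signal is strong enough. Their work is one of the templates for the proofs in [1]. More recently, Mendes [5] gave sufficient conditions for order selection in non-identifiable models, and [6] analyzed a stability-based selector of the CP rank. Likelihood ratios at singular points are known to be governed by tangent cones [7], and limits of rank-$R$ tensors can have larger rank [8]. We know of no earlier lower bound showing that the penalty for CP rank must grow faster than the parameter count.

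This article makes three contributions.

First, we prove matching upper and lower bounds of order $R^2D$ on the worst-case penalty. The upper bound needs only sub-Gaussian errors and separation from lower ranks. The lower bound is for Gaussian errors, well-conditioned designs and square image slices of side $d\asymp D$. It holds for large ranks that do not exceed the spline dimension or a small multiple of $d$. Under growth conditions on these dimensions, it locates the failure of BIC at ranks of order $\log n$.

Second, in the same setting, we show that overfitting occurs for almost every sufficiently strong signal confined to an $m\times m$ patch of a slice. The rank must be at most $(m-1)^2$ and at least a constant multiple of $m\log n$.

Third, we show that the effect needs linear dependence among the factors when the arrays are large relative to the rank. If every unfolding has the largest possible rank, a linear penalty suffices in the strong-signal limit.

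The algebraic device behind the lower bound comes from fast matrix multiplication. It is Schönhage's identity [9], in the more general form going back to Coppersmith and Winograd [10]. At the true rank of our examples, each free parameter removes about $\sigma^2$ from the residual sum of squares. With two more components, the $2R_0d$ spatial parameters can instead fit an arbitrary $d\times d$ matrix of rank nearly $R_0$. This removes about $4R_0d\sigma^2$, which is twice as much. The main task is to construct signals for which this possibility is absent at rank $R_0$ and present at rank $R_0+2$.

Sections II and III introduce the notation and the criterion. Section IV states the theory, Section V gives the examples, and Section VI discusses the scope of the results. Proofs are in the Appendix.

## II. Basic notations, definitions and properties

Tensors are written $\mathsf B,\mathsf T,\dots$ and matrices $\mathbf A,\mathbf X,\dots$. The outer product is $\circ$, and $\|\cdot\|$ is the Frobenius or Euclidean norm. The rank of a tensor is the least number of outer products that sum to it. Its unfolding along mode $j$ is $\mathsf B_{(j)}$, and mode $0$ is the spline mode.

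The singular values of a matrix are $s_1\ge s_2\ge\cdots$. The two largest absolute entries of a vector $w$ are $|w|_{(1)}\ge|w|_{(2)}$.

The set of tensors of rank at most $R$ need not be closed [8]. A continuous loss has the same infimum over this set as over its closure.

## III. Tensor-on-tensor functional regression and its rank

Suppose that $N$ subjects are each observed at $J$ times, and put $n=NJ$. The model of [1] is
$$
\mathsf Y_i(t)=\langle \mathsf X_i(t),\boldsymbol\beta(t)\rangle_L+\mathsf E_i(t),
$$
with covariates of size $P_1\times\cdots\times P_L$ and responses of size $Q_1\times\cdots\times Q_M$. The bracket contracts the $L$ covariate modes. We take $\boldsymbol\beta$ to lie in a spline space of dimension $H$. Stacking the observations gives
$$
\mathsf Y=\mathcal Z\mathsf B_0+\mathsf E, \tag{1}
$$
where $\mathsf B_0$ is the tensor of spline coefficients and $\mathcal Z$ is the fixed design map. This map acts on the spline and covariate modes, and leaves the response modes unchanged.

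The tensor $\mathsf B_0$ has rank $R_0\ge1$ and $\nu=1+L+M$ modes, whose sizes we denote by $I_j$. One component has
$$
D=\sum_jI_j=H+\sum_lP_l+\sum_mQ_m
$$
parameters. For a nonnegative, nondecreasing function $\mathrm{pen}$, define
$$
\mathrm{RSS}(R)=\inf_{\operatorname{rank}\mathsf B\le R}\|\mathsf Y-\mathcal Z\mathsf B\|^2,\qquad
\mathrm{IC}(R)=\frac{\mathrm{RSS}(R)}{\sigma^2}+\mathrm{pen}(R).
$$
Let $\widehat R$ be the smallest minimizer of $\mathrm{IC}$ over $R\ge1$. A *linear* penalty has the form $\mu RD$. AIC corresponds to $\mu=2$ and BIC to $\mu=\log n$.

*Remark 1.* The estimator of [1] also allows roughness and ridge terms. We set both weights to zero, a choice contained in the tuning grid of [1].

## IV. Theory

We use the following conditions.

- **(C1)** For every tensor $\mathsf U$, $\mathbb E\exp\langle\mathsf U,\mathsf E\rangle\le\exp(\sigma^2\|\mathsf U\|^2/2)$.
- **(C2)** For every $\mathsf B$, $\kappa^{-1}n\|\mathsf B\|^2\le\|\mathcal Z\mathsf B\|^2\le\kappa n\|\mathsf B\|^2$.
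- **(C3)** The errors are independent $N(0,\sigma^2)$. Moreover, $M\ge2$, $Q_1=Q_2=d$ and $D\le\tau d$.

Condition (C1) allows dependence over time and space, and follows from (C3). Condition (C2) is the usual eigenvalue condition for an orthonormalized spline basis. Changing the spline basis does not change ranks.

### A. Identifiability

List the spline mode first, the two response modes of size $d$ next, and all other modes last. For $R_0\ge2$, consider
$$
\mathsf T=\sum_{r=1}^{R_0}c_r\circ a_r\circ b_r\circ\mathsf z,\qquad
\mathbf X(w)=\sum_{r=1}^{R_0}w_r\,a_rb_r^{\mathrm T}. \tag{2}
$$
Here $a_r,b_r\in\mathbb R^d$ are unit vectors, and $\mathsf z$ is a unit rank-one tensor in the other modes. Let $r_1$ and $r_2$ be the dimensions of $\operatorname{span}\{a_r\}$ and $\operatorname{span}\{b_r\}$.

For $0<\gamma\le1$, call $\mathsf T$ **$\gamma$-rigid** if the matrix $[c_1,\dots,c_{R_0}]$ has $R_0$ singular values in $[\gamma,1]$ and
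$$
s_2(\mathbf X(w))\ge\gamma\,|w|_{(2)}\qquad\text{for all }w\in\mathbb R^{R_0}. \tag{3}
$$
Call it *rigid* if this holds for some $\gamma$. Condition (3) is a quantitative form of the uniqueness condition of Jiang and Sidiropoulos [11]. See [12] for the related method of $2\times2$ minors and [13] for stability under Kruskal's condition.

Let $\mathbb L$ be the span of all tensors obtained from one summand of $\mathsf T$ by replacing one of its $\nu$ factors with an arbitrary vector.

**Proposition 1.** *Let $\mathsf T$ be $\gamma$-rigid. Then $\mathsf T$ has rank $R_0$, and its decomposition is unique up to order and scaling. With $K=(R_0/\gamma)^{C}$ for a constant $C$ depending only on $\nu$, its distance from the tensors of smaller rank is at least $1/K$, and*
$$
\operatorname{dist}(\mathsf B-\mathsf T,\mathbb L)\le K\|\mathsf B-\mathsf T\|^2\qquad\text{whenever }\operatorname{rank}\mathsf B\le R_0. \tag{4}
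$$

### B. Size of the penalty

Define the separation from lower ranks by
$$
\Delta=\inf\{\|\mathcal Z(\mathsf B-\mathsf B_0)\|:\operatorname{rank}\mathsf B<R_0\}.
$$

**Theorem 1.** *There is a constant $C_0$, depending only on $\nu$, with the following property. Assume (C1) and*
$$
\Delta^2>\sigma^2\max\{16C_0R_0D,\ 2\,\mathrm{pen}(R_0)\}. \tag{5}
$$
*With probability at least $1-2e^{-D}$, we have $\widehat R\ge R_0$ and*
$$
\mathrm{RSS}(R_0)-\mathrm{RSS}(R)\le C_0\sigma^2RD\qquad\text{for all }R>R_0. \tag{6}
$$
*On this event $\widehat R=R_0$ if $\mathrm{pen}(R)=C_0R^2D$. The same holds if $\mathrm{pen}(R)=\mu RD$ with $\mu>C_0(R_0+1)$.*

For matrices, the factor $R$ in (6) can be replaced by $R-R_0$ [4]. The next theorem, with the examples of Section V, shows that this fails for tensors.

**Theorem 2.** *Assume (C2) and (C3), and fix $\varepsilon\in(0,1)$. There are constants $\alpha\in(0,1)$ and $c,C>0$, depending only on $\varepsilon,\tau,\kappa,\nu$, such that the following holds. Let $\mathsf B_0=\lambda\mathsf T$, where $\lambda>0$, $\mathsf T$ is $\gamma$-rigid, $R_0\le\alpha d$, and*
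$$
n\lambda^2\ge(R_0/\gamma)^{C}\sigma^2d. \tag{7}
$$
*Suppose that $\operatorname{rank}\mathbf X(w)\le k\le R_0$ for some $w$ with no zero entry. Then, with probability at least $1-Ce^{-cd}$,*
$$
\mathrm{RSS}(R_0)-\mathrm{RSS}(R_0+k)\ \ge\ \sigma^2d\,\{(2-\varepsilon)R_0-4(r_1+r_2)\}. \tag{8}
$$

Section V constructs rigid tensors with $k=2$, $r_1+r_2\le8\sqrt{R_0}$ and $\gamma=1/(18R_0^3)$. For large $R_0$, the bounds (6) and (8) then have the same order. This gives our main result.

**Theorem 3.** *Assume (C2) and (C3), with $\tau,\kappa,\nu$ fixed.*

*(a) There are $\alpha>0$ and $d_0$ such that the following holds for $d\ge d_0$ and $2^{13}\le R\le\min(\alpha d,H)$. Suppose that, for every rigid $\mathsf T$ of rank at most $R$ and all sufficiently large $\lambda$, the criterion selects the true rank of $\lambda\mathsf T$ with probability at least $1/2$. Then*
$$
\mathrm{pen}(R)\ge\frac{R^2D}{10\tau}.
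$$

*(b) Let $n\to\infty$ with $\sigma$ fixed, $\min(d,H)/\log n\to\infty$, and $d\le n^{b}$ for a fixed $b<1$. Use the BIC penalty. Then $\mathbb P(\widehat R=R_0)\to1$ uniformly over tensors satisfying (5) and $R_0<C_0^{-1}\log n-1$. However, there are tensors of unit norm and rank $R_0=\lceil2\tau\log n\rceil$, satisfying (5) and having unique CP decompositions, for which*
$$
\mathbb P(\widehat R>R_0)\to1 .
$$

The bound (8) is informative when the spatial factors span far fewer than $R_0$ dimensions. The last theorem treats the opposite case.

**Theorem 4.** *Assume (C1) and (C2). Let $\mathsf T$ be any tensor of rank $R_0$ with $\operatorname{rank}\mathsf T_{(j)}=\min(R_0,I_j)$ for every mode $j$. Suppose that $(2R_0)^\nu\le D$. If $\mathsf B_0=\lambda\mathsf T$ and $\mathrm{pen}(R)=\mu RD$ with $\mu>2C_0$, then*
$$
\liminf_{\lambda\to\infty}\mathbb P(\widehat R=R_0)\ge1-3e^{-D}.
$$

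## V. Examples

### A. Trigonometric spatial factors

Let $16\le R_0\le\min(d,H)$, $h=\lfloor\sqrt{R_0}\rfloor$ and $\theta_r=2\pi r/R_0$. Put $\mathcal P=\{0,\dots,2h\}$. Let $\mathcal Q\subset\{0,\dots,R_0-2h\}$ consist of

- the integers $0,\dots,2h$;
- all multiples of $h$ in this range;
- the reflections of these integers under $q\mapsto R_0-2h-q$.

Define the complex unit vectors
$$
\tilde a_r=|\mathcal P|^{-1/2}\big(e^{\mathrm i(p-h)\theta_r}\big)_{p\in\mathcal P},\qquad
\tilde b_r=|\mathcal Q|^{-1/2}\big(e^{\mathrm i(q+h)\theta_r}\big)_{q\in\mathcal Q}.
$$
Both frequency sets are symmetric modulo $R_0$. Replace each conjugate pair of coordinates by $\sqrt2$ times its real and imaginary parts. This unitary change of coordinates does not depend on $r$ and makes the vectors real. Pad them with zeros to obtain $a_r,b_r\in\mathbb R^d$. Choose any orthonormal $c_1,\dots,c_{R_0}$ and any $\mathsf z$.

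**Proposition 2.** *The resulting tensor (2) is $\gamma$-rigid with $\gamma=1/(18R_0^3)$. It satisfies $r_1+r_2\le8\sqrt{R_0}$ and $\operatorname{rank}\mathbf X(1,\dots,1)=2$.*

### B. Activation confined to a patch

**Proposition 3.** *Let $m\le d$ and $2\le R_0\le\min\{(m-1)^2,H\}$. For almost every choice of unit vectors $a_r,b_r$ supported on the first $m$ coordinates, and any linearly independent $c_r$, the tensor (2) is a multiple of a rigid tensor.*

Generic uniqueness in this range is known; see [14]. We include a short proof of the quantitative property that we need.

Here $r_1,r_2\le m$ and $\operatorname{rank}\mathbf X(w)\le m$. Assume (C2) and (C3), take $\varepsilon=1/2$ in Theorem 2, and suppose that
$$
(\tau\mu+6)\,m\le R_0\le\min\{(m-1)^2,\ \alpha d,\ H\}.
$$
The right side of (8) then exceeds $\sigma^2\mu mD$. By Theorems 1 and 2, the penalty $\mu RD$ overestimates the rank of almost every such signal, with probability at least $1-Ce^{-cd}$, at all sufficiently large amplitudes.

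## VI. Discussion

In the Gaussian setting above, the worst-case cost of one more CP component is proportional to the number of components already present. Uniqueness of the decomposition and a strong signal do not remove this cost. It arises from shared spatial factor spaces, which occur naturally. For example, the simulation coefficient of [1] has four components, while each of its non-temporal unfoldings has rank two.

Our constants are not optimized, and the results do not assert that BIC fails at the dimensions of the data analysis in [1]. They also concern global fits. The fits that produce (8) contain large, nearly cancelling components, and alternating least squares may not find them. The exact constant in the quadratic penalty remains open, as does the effect of penalizing the individual factors.

## Appendix: Proofs

### A. Technical lemmas

Covering bounds for polynomial images, including CP models, are given in [15]. We need a bound with no logarithm of the ambient dimension. We obtain it by combining random hyperplanes, as in [16], with Warren's theorem [17]. That theorem states that $m\ge p$ real polynomials of degree at most $\ell$ in $p$ variables realize at most $(4e\ell m/p)^p$ sign vectors in $\{\pm1\}^m$.

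**Lemma 1.** *Assume (C1). Let $\varphi$ be a polynomial map of degree at most $\ell$ from $\mathbb R^p$ to the observation space. For an absolute constant $C$, with probability at least $1-e^{-p}$,*
$$
\langle\mathsf E,\varphi(\xi)\rangle^2\le C\sigma^2p\log(2\ell)\,\|\varphi(\xi)\|^2\qquad\text{for all }\xi .
$$

*Proof.* Let $\mathcal S=\{\varphi(\xi)/\|\varphi(\xi)\|:\varphi(\xi)\ne0\}$. Take $\mathcal N\ge2$ points of $\mathcal S$ at mutual distance at least $\eta\in(0,1]$. A standard Gaussian linear form has opposite signs at two given points with probability at least $\eta/\pi$.

Draw $m=\max\{p,\lceil2\pi\eta^{-1}\log\mathcal N\rceil\}$ independent forms. Since $\binom{\mathcal N}{2}e^{-m\eta/\pi}<1$, some draw gives the points distinct sign vectors with no zero entries. Apply Warren's theorem to these forms composed with $\varphi$. With $u=p^{-1}\log\mathcal N$, we get
$$
e^u\le4e\ell\,(1+2\pi u/\eta)\le(16\pi e\ell/\eta)\,e^{u/2}.
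$$
Hence $\log\mathcal N\le2p\log(16\pi e\ell/\eta)$.

The entropy integral of $\mathcal S\cup\{0\}$ is therefore $\mathcal I\le C\sqrt{p\log(2\ell)}$. By Dudley's tail inequality [18, Theorem 8.1.6], $\sup_{v\in\mathcal S}|\langle\mathsf E,v\rangle|\le C\sigma(\mathcal I+t)$ with probability at least $1-2e^{-t^2}$. Take $t=\sqrt{2p}$. $\square$

From now on, $C_0=C\log(2\nu+2)$ with $C$ as in Lemma 1.

For the next lemma, let $\mathbb N_z$ be the span of the tensors obtained from $\mathsf z$ by replacing one factor with a vector orthogonal to it. Its dimension is $d_3=\sum(I_j-1)$, summed over the modes of $\mathsf z$. For a nonzero $c_*\in\mathbb R^H$, put
$$
\mathbb L'=\Big\{\sum_r y_r\circ a_r\circ b_r\circ\mathsf z+\sum_rc_*\circ a_r\circ b_r\circ\mathsf z_r'\ :\ y_r\in\mathbb R^H,\ \mathsf z'_r\in\mathbb N_z\Big\}.
$$
The lemma is the degeneration of [9], [10], with the directions $\mathbb L'$ carried along.

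**Lemma 2.** *Let $\mathsf T$ have the form (2). Suppose that $w$ has no zero entry, $\operatorname{rank}\mathbf X(w)\le k$, and $\rho=R_0-r_1-r_2>0$. For every $\lambda$, every $\mathsf F\in\mathbb L'$ and every $d\times d$ matrix $\mathbf M$ of rank at most $\rho$, the tensor*
$$
\lambda\mathsf T+\mathsf F+c_*\circ\mathbf M\circ\mathsf z
$$
*is a limit of tensors of rank at most $R_0+k$.*

*Proof.* Let $\mathbf A,\mathbf B$ have columns $a_r,b_r$, and let $\mathbf W=\operatorname{diag}(w)$. The spaces $\ker(\mathbf{BW})$ and $\ker(\mathbf{AW})$ have codimensions $r_2$ and $r_1$. The nondegenerate form $\xi^{\mathrm T}\mathbf W\zeta$ therefore has rank at least $\rho$ on their product. Choose $\xi_i\in\ker(\mathbf{BW})$ and $\zeta_i\in\ker(\mathbf{AW})$, for $i\le\rho$, with $\xi_i^{\mathrm T}\mathbf W\zeta_j=\delta_{ij}$.

Write $\mathbf M=\sum_{i\le\rho}f_ig_i^{\mathrm T}$. Set $\mathbf U=\sum_if_i\xi_i^{\mathrm T}$ and $\mathbf V=\sum_ig_i\zeta_i^{\mathrm T}$, with columns $u_r$ and $v_r$. Then
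$$
\mathbf{UWB}^{\mathrm T}=0,\qquad\mathbf{AWV}^{\mathrm T}=0,\qquad\mathbf{UWV}^{\mathrm T}=\mathbf M. \tag{9}
$$
Let $y_r,\mathsf z_r'$ represent $\mathsf F$. Perturbing the factors of $\mathsf z$ gives rank-one tensors $\mathsf z_r(t)=\mathsf z+t^2\mathsf z'_r/w_r+O(t^4)$. The tensor
$$
\sum_r(\lambda c_r+y_r+t^{-2}w_rc_*)\circ(a_r+tu_r)\circ(b_r+tv_r)\circ\mathsf z_r(t)\ -\ t^{-2}c_*\circ\mathbf X(w)\circ\mathsf z
$$
has rank at most $R_0+k$. Its terms of order $t^{-2}$ cancel. By (9), the terms of order $t^{-1}$ vanish and the constant term is the required tensor. Let $t\to0$. $\square$

### B. Proof of Proposition 1

In this proof, $K$ denotes quantities bounded by $(R_0/\gamma)^{C(\nu)}$, which may change from line to line. Since $R_0/\gamma\ge2$, constants can be absorbed into $K$.

Put $\mathsf S_r=a_r\circ b_r\circ\mathsf z$. The norm of $\sum_rw_r\mathsf S_r$ is at least $\gamma|w|_{(2)}$ by (3). It is also at least $|w|_{(1)}-R_0|w|_{(2)}$. Therefore
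$$
\|w\|\le K\Big\|\sum_rw_r\mathsf S_r\Big\|. \tag{10}
$$
It follows that $s_{R_0}(\mathsf T_{(0)})\ge1/K$. This proves the statements about the rank and the distance from lower ranks.

Let $\mathsf B=\sum_{r\le R_0}c_r'\circ\mathsf S_r'$ with unit rank-one tensors $\mathsf S'_r$, and put $\delta=\|\mathsf B-\mathsf T\|$. The left side of (4) is at most $\delta$. We may therefore assume that $\delta\le1/K$ for as large a $K$ as is needed below.

*Step 1: each $\mathsf S_r'$ is near a true component.* We have $s_{R_0}(\mathsf B_{(0)})\ge1/K$. Hence the $\mathsf S_r'$ are linearly independent and span the row space of $\mathsf B_{(0)}$. An element $\mathsf V$ of this space with $\|\mathsf V\|\le2$ equals $\mathsf B_{(0)}^{\mathrm T}y$ for some $\|y\|\le K$. It is thus within $K\delta$ of $\mathsf T_{(0)}^{\mathrm T}y$, which has the form $\sum_rw_r\mathsf S_r$.

Write $\mathsf V[\mathsf z]$ for the $d\times d$ matrix obtained by contracting $\mathsf V$ with $\mathsf z$. By (3), $\gamma|w|_{(2)}\le s_2(\mathsf V[\mathsf z])+K\delta$. So, for a fixed $K_1\ge1$ of the same type as $K$,
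$$
\min_r\operatorname{dist}(\mathsf V,\mathbb R\mathsf S_r)\le K_1\{\delta+s_2(\mathsf V[\mathsf z])\}. \tag{11}
$$
Since $s_2(\mathsf S'_r[\mathsf z])=0$, after sign changes there is a map $\pi$ with
$$
\|\mathsf S'_r-\mathsf S_{\pi(r)}\|\le\eta:=2K_1\delta .
$$
If $\delta=0$, linear independence makes $\pi$ a permutation, and uniqueness follows. Assume from now on that $\delta>0$.

*Step 2: $\pi$ is a permutation.* Suppose that $\pi(1)=\pi(2)=i$. Put
$$
t_0=\|\mathsf S_1'-\mathsf S_2'\|\in(0,2\eta],\qquad \mathsf U=(\mathsf S_1'-\mathsf S_2')/t_0,\qquad \mathsf V_t=\mathsf S_2'+t\mathsf U .
$$
Every $2\times2$ minor of $\mathsf V_t[\mathsf z]$ is a quadratic in $t$ that vanishes at $0$ and $t_0$. It therefore equals $t(t-t_0)$ times the corresponding minor of $\mathsf U[\mathsf z]$. The matrix of $2\times2$ minors of any matrix has operator norm $s_1s_2$. Hence
$$
s_1(\mathsf V_t[\mathsf z])\,s_2(\mathsf V_t[\mathsf z])\le|t(t-t_0)| .
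$$
Take $t=\sqrt\eta$. For small $\eta$ we have $t\ge t_0$ and $s_1\ge1/2$, so $s_2\le2\eta$. By (11), $\mathsf V_t$ is within $3K_1\eta$ of one of the lines $\mathbb R\mathsf S_r$.

On the other hand, $\mathsf U\perp\mathsf S_1'+\mathsf S_2'$, so $|\langle\mathsf U,\mathsf S_i\rangle|\le\eta$. Thus
$$
\operatorname{dist}(\mathsf V_t,\mathbb R\mathsf S_i)\ge\sqrt{\eta(1-\eta^2)}-\eta\ge\sqrt\eta/2 .
$$
By (10), the distance from $\mathsf V_t$ to each other line is at least $1/K-2\sqrt\eta$. Both bounds exceed $3K_1\eta$ under our assumption on $\delta$, a contradiction.

*Step 3: expansion.* Relabel so that $\pi$ is the identity. Then $\|\sum_r(c'_r-c_r)\circ\mathsf S'_r\|\le K\delta$. The $\mathsf S_r'$ also satisfy (10), with a larger $K$, so $\|c_r'-c_r\|\le K\delta$.

The inner product $\langle\mathsf S_r,\mathsf S_r'\rangle\ge1-\eta^2/2$ is the product of the inner products of their unit factors. After sign changes, corresponding factors are therefore within $\eta$ of each other. Expand $\mathsf B-\mathsf T$ in the differences of the factors. The linear terms lie in $\mathbb L$, and the others have total norm at most $K\delta^2$. $\square$

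### C. Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Since $h^2\le R_0\le h^2+2h$, there are at most $h-2$ multiples of $h$ in $(2h,R_0-2h]$. Hence $|\mathcal Q|\le6h-2$. This gives $r_1+r_2\le|\mathcal P|+|\mathcal Q|\le8\sqrt{R_0}$ and $|\mathcal P||\mathcal Q|\le16R_0$. Note also that $\mathcal Q$ contains $R_0-2h$, and its consecutive elements differ by at most $h$.

For real $w$, put $\hat w(x)=\sum_rw_re^{\mathrm ix\theta_r}$. The nonzero singular values of $\sqrt{|\mathcal P||\mathcal Q|}\,\mathbf X(w)$ are those of
$$
\mathbf H=\big(\hat w(p+q)\big)_{p\in\mathcal P,\,q\in\mathcal Q}.
$$
For $w=(1,\dots,1)$, the only nonzero entries of $\mathbf H$ are at $(0,0)$ and $(2h,R_0-2h)$. Its rank is therefore two.

For general $w$, put $F(x,y)=\hat w(x)\hat w(y)$ and $\omega=s_1(\mathbf H)s_2(\mathbf H)$. A *move* replaces the pair $(p+q,\,p'+q')$ by $(p'+q,\,p+q')$, where $p,p'\in\mathcal P$ and $q,q'\in\mathcal Q$. A move changes $F$ by a $2\times2$ minor of $\mathbf H$ or by zero, and hence by at most $\omega$ in modulus.

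We claim that integers $x,y\ge0$ with $x+y\le R_0$ can be taken to $(0,x+y)$ in at most $R_0+2$ moves. Let $q'$ be the largest element of $\mathcal Q$ not exceeding $y$, and put $p'=y-q'$.

- Suppose that $x+p'\le2h$. Then $x\in\mathcal Q$ and $p',x+p'\in\mathcal P$. Two moves give
$$
(0+x,\ p'+q')\to(x+p',\ q')\to(0,\ x+y).
$$
- Suppose that $x+p'>2h$. Since $x+y\le R_0$, we have $q'\ne R_0-2h$. Thus $p'<h$ and $x>h$. Let $q$ be the smallest element of $\mathcal Q$ with $q\ge x-2h$. Then $p=x-q$ lies in $(h,2h]$. Exchanging $p$ and $p'$ is a move that strictly decreases $x$.

The second case can occur at most $R_0$ times, which proves the claim. Consequently
$$
|F(x,y)-F(0,x+y)|\le(R_0+2)\,\omega .
$$
Since $\hat w(R_0-x)=\overline{\hat w(x)}$, this extends to all $x,y$ modulo $R_0$.

By Fourier inversion,
$$
w_rw_s=R_0^{-2}\sum_{x,y\bmod R_0}F(x,y)\,e^{-\mathrm ix\theta_r-\mathrm iy\theta_s}.
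$$
For $r\ne s$, a function of $x+y$ contributes zero to this sum. Using $s_1(\mathbf X(w))\le R_0|w|_{(1)}$, we obtain
$$
|w|_{(1)}|w|_{(2)}\le(R_0+2)\,\omega\le16R_0^2(R_0+2)\,|w|_{(1)}\,s_2(\mathbf X(w)).
$$
Since $R_0\ge16$, this gives (3) with $\gamma=1/(18R_0^3)$. $\square$

*Proof of Proposition 3.* Normalization does not affect whether (3) holds for some $\gamma$. We therefore work with unrestricted $\mathbf A,\mathbf B\in\mathbb R^{m\times R_0}$. Two properties hold almost everywhere.

(i) *If $w$ has at least two nonzero entries, then $\operatorname{rank}\mathbf X(w)\ge2$.* Fix a support of size $s\ge2$. If $s\le m$, the corresponding columns of $\mathbf A$ and $\mathbf B$ are generically independent, so the rank is $s$.

If $s>m$, fix an $\mathbf A$ whose corresponding columns have rank $m$. For each $w$ with this support, the linear map $\mathbf B\mapsto\mathbf A\operatorname{diag}(w)\mathbf B^{\mathrm T}$ is onto $\mathbb R^{m\times m}$. The preimage of the matrices of rank at most one has codimension $(m-1)^2$. Unit vectors $w$ with this support form a set of dimension $s-1<(m-1)^2$. The exceptional $\mathbf B$ thus form a semialgebraic set of positive codimension.

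(ii) *For each $i$, the compressions of $a_rb_r^{\mathrm T}$, $r\ne i$, to $a_i^\perp\times b_i^\perp$ are linearly independent.* This holds because they are fewer than $(m-1)^2$ generic rank-one matrices of size $(m-1)\times(m-1)$.

Now normalize $w$ so that $w_i=|w|_{(1)}=1$, and write $w=e_i+u$. For unit vectors $x\perp a_i$ and $y\perp b_i$, the minor of $\mathbf X(w)$ on the rows $(a_i,x)$ and columns $(b_i,y)$ equals $x^{\mathrm T}\mathbf X(u)y+O(\|u\|^2)$. By (ii), $s_2(\mathbf X(w))\ge c\|u\|$ for small $u$ and some $c>0$. For the remaining $u$, (3) follows from (i) and compactness. Finally, rescale the $c_r$ by a common factor and decrease $\gamma$ if necessary. $\square$

### D. Proof of Theorem 1

Put $\mathcal V_R=\{\mathcal Z(\mathsf B-\mathsf B_0):\operatorname{rank}\mathsf B\le R\}$ and $W_R^2=C_0\sigma^2RD$. Define
$$
g(R)=\|\mathsf E\|^2-\mathrm{RSS}(R)=\sup_{v\in\mathcal V_R}\{2\langle\mathsf E,v\rangle-\|v\|^2\}. \tag{12}
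$$
The set $\mathcal V_R$ is the image of a polynomial map of degree at most $\nu$ in $RD$ variables. By Lemma 1, with probability at least $1-\sum_{R\ge1}e^{-RD}\ge1-2e^{-D}$,
$$
|\langle\mathsf E,v\rangle|\le W_R\|v\|\qquad\text{for all }R\ge1\text{ and }v\in\mathcal V_R. \tag{13}
$$
On this event $g(R)\le W_R^2$. Since $g(R_0)\ge0$, this proves (6).

If $R<R_0$, every $v\in\mathcal V_R$ has $\|v\|\ge\Delta\ge4W_R$. Hence $g(R)\le-\Delta^2/2$, and (5) gives $\mathrm{IC}(R)>\mathrm{IC}(R_0)$.

Finally, both stated penalties satisfy $\mathrm{pen}(R)-\mathrm{pen}(R_0)>C_0RD$ for every $R>R_0$. $\square$

### E. Proof of Theorem 2

We may assume that $\rho=R_0-r_1-r_2>0$, since otherwise the right side of (8) is negative. Choose $c_*$ so that $\mathbf M\mapsto\mathcal Z(c_*\circ\mathbf M\circ\mathsf z)$ is an isometry. This is possible because $\mathcal Z$ is injective and does not act on the response modes. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $\mathcal Z\mathbb L$ and $\mathcal Z\mathbb L'$.

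*Step 1: the fit at rank $R_0$.* Put $W=W_{R_0}$. On the event (13), only vectors with $\|v\|\le2W$ matter in (12). For these, (4) applied to $\mathsf B/\lambda$, together with (C2), gives
$$
\|(I-\Pi)v\|\le\frac{\kappa^{3/2}K\|v\|^2}{\lambda\sqrt n}\le\frac{4\kappa^{3/2}KW^2}{\lambda\sqrt n}.
$$
Lemma 1 also applies to $(I-\Pi)\mathcal V_{R_0}$. Outside a further event of probability $e^{-D}$, it gives $\langle\mathsf E,(I-\Pi)v\rangle\le W\|(I-\Pi)v\|$ for all $v\in\mathcal V_{R_0}$. Therefore
$$
g(R_0)\le\|\Pi\mathsf E\|^2+\frac{8\kappa^{3/2}KW^3}{\lambda\sqrt n}\le\|\Pi\mathsf E\|^2+\frac\varepsilon4\sigma^2R_0d. \tag{14}
$$
The last step uses $D\le\tau d$ and (7) with $C$ large.

*Step 2: the fit at rank $R_0+k$.* Define a $d\times d$ matrix $\mathbf G$ by
$$
\langle\mathsf E,\mathcal Z(c_*\circ\mathbf M\circ\mathsf z)\rangle=\sigma\langle\mathbf G,\mathbf M\rangle .
$$
Its entries are independent standard normal variables. Let $\mathbf G'$ be obtained by projecting its columns onto $\operatorname{span}\{a_r\}^\perp$. Let $\mathbf M$ be $\sigma$ times the best rank-$\rho$ approximation of $\mathbf G'$.

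We have $a_r^{\mathrm T}\mathbf M=0$ for every $r$, so $\mathcal Z(c_*\circ\mathbf M\circ\mathsf z)$ is orthogonal to $\mathcal Z\mathbb L'$. Apply Lemma 2 with $\mathcal Z\mathsf F=\Pi'\mathsf E$. By interlacing, $s_j(\mathbf G')\ge s_{j+r_1}(\mathbf G)$, and so
$$
g(R_0+k)\ge\|\Pi'\mathsf E\|^2+\sigma^2\sum_{j\le\rho}s_j^2(\mathbf G')\ge\|\Pi'\mathsf E\|^2+\sigma^2\rho\,s_{R_0}^2(\mathbf G). \tag{15}
$$

The empirical spectral distribution of $\mathbf{GG}^{\mathrm T}/d$ converges in probability to a law with positive density on $(0,4)$ [19]. Hence, for some $\alpha=\alpha(\varepsilon)\in(0,1)$ and all large $d$, the median of $s^2_{\lceil\alpha d\rceil}(\mathbf G)$ is at least $(4-\varepsilon/4)d$. Each singular value is a 1-Lipschitz function of $\mathbf G$. Gaussian concentration therefore gives, with probability at least $1-Ce^{-cd}$,
$$
s_{R_0}^2(\mathbf G)\ge(4-\varepsilon/2)\,d. \tag{16}
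$$

*Step 3: comparison.* The matrices $a_rb_r^{\mathrm T}$ are linearly independent by (10). Thus
$$
\dim\mathbb L'=R_0(H+d_3),\qquad\dim\mathbb L\le R_0(H+d_3+2d)\le\tau R_0d .
$$
The variables $\|\Pi'\mathsf E\|^2/\sigma^2$ and $\|\Pi\mathsf E\|^2/\sigma^2$ are chi-squared with these degrees of freedom. Apply the bound $\mathbb P(|\chi^2_p-p|>2\sqrt{px}+2x)\le2e^{-x}$ to each, with $x=cR_0d$ and $c$ small. With probability at least $1-4e^{-cR_0d}$,
$$
\|\Pi'\mathsf E\|^2-\|\Pi\mathsf E\|^2\ge-(2+\varepsilon/4)\,\sigma^2R_0d. \tag{17}
$$
Combining (14)–(17) and using $\rho\le R_0$, we obtain
$$
g(R_0+k)-g(R_0)\ge\sigma^2d\,\{4\rho-(2+\varepsilon)R_0\}.
$$
This is (8). $\square$

### F. Proof of Theorem 3

Apply Theorem 2 with $\varepsilon=1/2$ and $k=2$ to the tensor $\mathsf T$ of Proposition 2. For $2^{12}\le R_0\le\min(\alpha d,H)$, under (7) and with probability at least $1-Ce^{-cd}$,
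$$
\frac{\mathrm{RSS}(R_0)-\mathrm{RSS}(R_0+2)}{\sigma^2}\ge d\Big(\tfrac32R_0-32\sqrt{R_0}\Big)\ge R_0d. \tag{18}
$$
The last inequality is strict when $R_0>2^{12}$.

(a) Choose $d_0$ so that $Ce^{-cd_0}<1/2$. The hypothesis and (18) force
$$
\mathrm{pen}(R_0+2)-\mathrm{pen}(R_0)\ge R_0d\qquad\text{for }2^{12}\le R_0\le R .
$$
Sum this over $R_0=R-2j$ for $1\le j\le\lfloor R/4\rfloor$. Each such $R_0$ is at least $R/2\ge 2^{12}$. Hence
$$
\mathrm{pen}(R)\ge\lfloor R/4\rfloor\,\frac{Rd}2\ge\frac{R^2d}{10}\ge\frac{R^2D}{10\tau}.
$$

(b) The first assertion follows from Theorem 1. For the second, take $R_0=\lceil2\tau\log n\rceil$ and $\lambda=R_0^{-1/2}$. The $c_r$ are orthonormal, so $\|\lambda\mathsf T\|=1$. For large $n$ we have $2^{12}<R_0\le\min(\alpha d,H)$.

The quantities $1/\lambda$, $R_0/\gamma$ and $K$ are bounded by powers of $\log n$. Proposition 1 and (C2) give $\Delta^2\ge n\lambda^2/(\kappa K^2)$. Since $D\le\tau n^b$, both (5) and (7) hold for large $n$.

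With probability tending to one, Theorem 1 then gives $\widehat R\ge R_0$. Also, the left side of (18) exceeds $R_0d\ge2D\log n$, so $\mathrm{IC}(R_0+2)<\mathrm{IC}(R_0)$. Thus $\widehat R>R_0$. $\square$

### G. Proof of Theorem 4

The largest mode has size at least $D/\nu\ge R_0$, so its unfolding has rank $R_0$. Hence $\Delta\to\infty$ as $\lambda\to\infty$. For large $\lambda$, Theorem 1 excludes all $R<R_0$ with probability at least $1-2e^{-D}$. On the same event it excludes all $R>2R_0$, because then $C_0R<\mu(R-R_0)$. It remains to treat $R_0<R\le2R_0$.

Let $\mathbb M$ be the linear space of tensors $\sum_j\mathsf T\times_j\mathbf X_j$, where $\times_j$ denotes multiplication by a square matrix along mode $j$. Let $\Pi^\perp$ be the projection onto $(\mathcal Z\mathbb M)^\perp$.

Multiplying $\lambda\mathsf T$ by $\mathbf I+\mathbf X_j/\lambda$ along every mode does not increase its rank. As $\lambda\to\infty$, the resulting change converges to $\sum_j\mathsf T\times_j\mathbf X_j$. For fixed $\mathsf E$, it follows that
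$$
\limsup_{\lambda\to\infty}\mathrm{RSS}(R_0)\le\|\Pi^\perp\mathsf E\|^2. \tag{19}
$$

Next, take tensors $\lambda\mathsf T+\mathsf F_\lambda$ of rank at most $R$ whose losses converge to $\liminf_\lambda\mathrm{RSS}(R)$ along a sequence $\lambda\to\infty$. By (C2), the $\mathsf F_\lambda$ are bounded, so we may assume that $\mathsf F_\lambda\to\mathsf F$.

Let $U_j$ and $V_j$ be the column and row spaces of $\mathsf T_{(j)}$, and let $P$ denote orthogonal projection. In the mode-$j$ unfolding of $\lambda\mathsf T+\mathsf F_\lambda$, the $U_j\times V_j$ block is invertible for large $\lambda$, and its inverse tends to zero. Taking the Schur complement and passing to the limit gives
$$
\operatorname{rank}\big(P_{U_j^\perp}\mathsf F_{(j)}P_{V_j^\perp}\big)\le R-R_0 .
$$
Here we used that either $\dim U_j=R_0$ or $U_j^\perp=\{0\}$.

Let $\mathsf F^j$ be the tensor whose mode-$j$ unfolding is $P_{U_j^\perp}\mathsf F_{(j)}P_{V_j}$. It has the form $\mathsf T\times_j\mathbf X_j$. Hence it belongs to $\mathbb M$, and its mode-$i$ fibers lie in $U_i$ for $i\ne j$. The tensor $\mathsf F'=\mathsf F-\sum_j\mathsf F^j$ therefore satisfies
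$$
P_{U_j^\perp}\mathsf F'_{(j)}=P_{U_j^\perp}\mathsf F_{(j)}P_{V_j^\perp}\qquad\text{for every }j .
$$
So the mode-$j$ fibers of $\mathsf F'$ lie in the span of $U_j$ and at most $R-R_0$ further vectors.

Such tensors are parametrized by these vectors and a core with at most $R^\nu\le D$ entries. The parametrization is a polynomial of degree at most $\nu+1$. After adding dummy variables, it has $2(R-R_0)D$ variables. Compose it with $\Pi^\perp\mathcal Z$ and apply Lemma 1. With probability at least $1-e^{-2(R-R_0)D}$,
$$
\liminf_{\lambda\to\infty}\mathrm{RSS}(R)\ge\|\Pi^\perp(\mathsf E-\mathcal Z\mathsf F')\|^2\ge\|\Pi^\perp\mathsf E\|^2-2C_0\sigma^2(R-R_0)D. \tag{20}
$$

These events do not depend on $\lambda$, and their failure probabilities sum to at most $e^{-D}$. On their intersection, (19), (20) and $\mu>2C_0$ give $\mathrm{IC}(R)>\mathrm{IC}(R_0)$ for all $R_0<R\le2R_0$ once $\lambda$ is large. Fatou's lemma completes the proof. $\square$
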